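# A SECANT LAW FOR MAXIMUM-CONSENSUS ROTATION AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent certified solver for maximum-consensus rotation averaging searches a region around an incumbent and bounds the optimum by inflating the inlier tolerance. We ask how small that inflation can be if the computation must take polynomial time, and we determine the answer. Suppose every rotation may move by an angle $s$, the tolerance is $\varepsilon$, and $2s+\varepsilon<\pi$. The threshold is the tolerance $\varepsilon^+$ given by $\sin(\varepsilon^+/4)=\sec(s/2)\sin(\varepsilon/4)$. Above it, one convex program certifies a lower bound on the number of outliers and returns rotations within a constant factor of that bound. Below it, every constant factor is NP-hard. The obstruction is curvature, and it persists when there are no outliers. Explaining a *given* consensus set is NP-hard up to the same threshold whenever $\varepsilon^+$ divides $360^\circ$ into at least four parts, and almost up to it for all other $\varepsilon^+\le90^\circ$. On complete graphs, with no incumbent supplied, the necessary and sufficient inflation is of order $\varepsilon^3$. If all measurements can be explained to $5^\circ$, then explaining them to $5.005^\circ$ takes polynomial time, while explaining them to $5.001^\circ$ is NP-hard.

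## 1 INTRODUCTION

The difficulty of robust fitting is usually located in the choice of inliers. For linear residuals this is accurate: finding a largest consensus set is NP-hard (Chin et al., 2018), but fitting a given one is a linear program. Anonymous (2026) organise their certified solver for rotation averaging around a similar division, between a discrete choice of inliers and a least-squares fit.

Two devices make that solver work. The first is a *region*: each rotation is searched only near an incumbent. The second is *inflation*: cells of radius $\rho$ give an integer that lies between the maximum consensus counts at tolerances $\varepsilon$ and $\varepsilon+2\rho$. Subdivision sends the inflation to zero, with a search that may take exponential time. Taken together, the devices raise a question. *On a region of a given size, how much inflation does a polynomial-time method need?*

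One might expect that any positive inflation suffices on a small region. For planar rotations this is true, because the constraints are linear in the angles. On $\mathrm{SO}(3)$ it is false for every region of positive radius. We make three contributions:

1. The exact threshold. In the quaternion chordal metric, the tolerance must grow by the factor $\sec(s/2)$ on a region of spread $s$, and any larger factor suffices. We also identify the spread at which this law ends.
2. Hardness without outliers. A topological reduction shows that essentially the same inflation is needed when the consensus set is known in advance.
3. Consequences for the unrestricted problem: corresponding bounds on graphs of bounded radius, and the order $\varepsilon^3$ on complete graphs.

## 2 Related work

**Certifiable rotation averaging.** Semidefinite relaxations solve chordal least squares at low noise (Rosen et al., 2019; Dellaert et al., 2020). On complete graphs, a stationary point whose residuals are below about $42.9^\circ$ is globally optimal (Eriksson et al., 2018). These guarantees concern a sum of squares and do not decide whether every residual can meet a tolerance. Wilson et al. (2016) relate local non-convexity to noise and connectivity. The closest work is Anonymous (2026), whose objects we use. Their theorems allow exponential time and are consistent with ours. We know of no earlier sharp approximation threshold for maximum-consensus or minimax rotation averaging.

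**Convex relaxations.** Our algorithm combines familiar parts: quaternion averaging without the unit-norm constraint (Govindu, 2001), signs fixed from an initial estimate (Hartley et al., 2013), convex hulls of rotations (Rosen et al., 2015), and summed slacks for outlier removal (Olsson et al., 2010). What is new is that no polynomial-time method improves on the loss of this combination.

**Hardness of approximation.** Our first reduction follows the long-code scheme of Khot et al. (2007) and Dinur et al. (2009). It starts from the Unique Games Conjecture (Khot, 2002), proved in a recent preprint (OpenAI, 2026a). Our second reduction needs only classical Label Cover hardness. It adapts the winding-number decoding that Krokhin et al. (2023) developed for graph colouring, and the midpoint argument in Horn's (1971) proof that a short closed spherical curve lies in a hemisphere.

## 3 Inflation, Sufficient and Necessary

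### 3.1 Problem: Which Tolerances Are Attainable?

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes and $M$ oriented edges, carrying measurements $\tilde R_{ij}\in\mathrm{SO}(3)$. With $d$ the angular metric, a configuration $\boldsymbol R$ has residuals $r_{ij}(\boldsymbol R)=d(\tilde R_{ij}R_i,R_j)$. An edge is *explained at* $\tau$ if its residual is at most $\tau$. Given an incumbent $\hat{\boldsymbol R}$, define the outlier count and the region of *spread* $s$ by

$$O_\tau(\boldsymbol R)=\#\{(i,j)\in\mathcal E: r_{ij}(\boldsymbol R)>\tau\},\qquad \mathcal U_s=\{\boldsymbol R: d(R_i,\hat R_i)\le s\text{ for all }i\}.$$

Let $O^*_\tau(\mathcal U)$ be the minimum of $O_\tau$ over $\mathcal U$, so that $M-O^*_\tau(\mathcal U)$ is the maximum consensus count. The unrestricted problem has region $\mathcal U_\pi$.

Rotations are encoded by non-zero rational quaternions. Tolerances and spreads are fixed constants in $(0,\pi]$ with algebraic cosines, which includes every rational number of degrees. Call $\varepsilon'\ge\varepsilon$ *attainable* if, for some constant $C$, a polynomial-time algorithm always returns $\boldsymbol R\in\mathcal U_s$ with

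$$O_{\varepsilon'}(\boldsymbol R)\le C\cdot O^*_\varepsilon(\mathcal U_s).$$

Except in Proposition 9, we assume $2s+\varepsilon<\pi$. Put $\theta=s/2$ and

$$\varepsilon^+=\varepsilon^+(\varepsilon,s)=4\arcsin\frac{\sin(\varepsilon/4)}{\cos\theta}.\tag{1}$$

Since $\cos\theta>\cos(\pi/4-\varepsilon/4)>\sqrt2\sin(\varepsilon/4)$, we have $\varepsilon<\varepsilon^+<\pi$.

**Theorem 1 (Secant law).** *Every $\varepsilon'>\varepsilon^+$ is attainable. Unless $\mathrm P=\mathrm{NP}$, no $\varepsilon'<\varepsilon^+$ is attainable.*

The two halves follow from Theorems 3 and 5. Appendix A contains the proofs.

### 3.2 One convex program above the threshold

**Parameterisation.** Replacing $R_i$ by $\hat R_i^\top R_i$ and $\tilde R_{ij}$ by $\hat R_j^\top\tilde R_{ij}\hat R_i$ preserves residuals and makes the incumbent the identity. Represent rotations by unit quaternions $q_i$ and measurements by $g_{ij}$. Writing $\angle$ for the great-circle distance on $S^3$,

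$$r_{ij}=2\min\{\angle(g_{ij}q_i,q_j),\ \pi-\angle(g_{ij}q_i,q_j)\}.\tag{2}$$

A tolerance $\tau$ corresponds to the chord $\ell(\tau)=2\sin(\tau/4)$. The region confines each $q_i$ to the cap $\operatorname{Re}q\ge\cos\theta$, whose convex hull is

$$K=\{x\in\mathbb R^4:|x|\le1,\ \operatorname{Re}x\ge\cos\theta\}.$$

**Lemma 2 (Cost of normalisation).** *If $x,x'\in K$ and $|g|=1$, then $x/|x|$ lies in the cap and*

$$\left|g\frac{x}{|x|}-\frac{x'}{|x'|}\right|\le\sec\theta\,|gx-x'|.$$

**The program.** Call an edge *far* if $r_{ij}(\hat{\boldsymbol R})>\varepsilon+2s$, and *near* otherwise. Let $M_{\rm far}$ count the far edges. Choose $\operatorname{Re}g_{ij}>0$ on near edges, minimise

$$\Phi(x)=\sum_{(i,j)\text{ near}}\max\{0,\ |g_{ij}x_i-x_j|-\ell(\varepsilon)\}\quad\text{over }x\in K^N,\tag{3}$$

and normalise the result. This is a second-order cone program.

**Theorem 3 (Certified rounding).** *Let $\varepsilon'>\varepsilon^+$, $\Delta=\ell(\varepsilon')\cos\theta-\ell(\varepsilon)>0$, and $\kappa=2s/\Delta$. In polynomial time one can compute $\boldsymbol R\in\mathcal U_s$ and $L\ge0$ with*

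$$O^*_\varepsilon(\mathcal U_s)\ge M_{\rm far}+L,\qquad O_{\varepsilon'}(\boldsymbol R)\le M_{\rm far}+\lceil\kappa L\rceil.$$

*In particular, $O_{\varepsilon'}(\boldsymbol R)\le\lceil\kappa\rceil\,O^*_\varepsilon(\mathcal U_s)$.*

Gross outliers are thus counted exactly, and the factor $\kappa$ applies only to near misses. No noise model is assumed.

### 3.3 No constant factor below the threshold

The loss in Lemma 2 has a geometric source. Identify $\mathbb C$ with the span of the quaternions $1$ and $\mathbf i$, and consider the circle

$$h(\phi)=\cos\theta+\sin\theta\,e^{\phi\mathbf i}\,\mathbf j$$

on the boundary of the cap. The measurement $g=e^{\gamma\mathbf i}$, with $0<\gamma<\pi/2$, has residual $2\gamma$ whenever its two endpoints coincide.

**Lemma 4 (Sliding).** *For all $\phi$ and $\alpha$,*

$$\tfrac14|g\,h(\phi)-h(\phi+\alpha)|^2=H(\gamma,\alpha):=\cos^2\theta\sin^2\frac\gamma2+\sin^2\theta\sin^2\frac{\alpha-\gamma}2.$$

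*Hence an edge from $h(\phi)$ to $h(\phi+\alpha)$ with measurement $g$ is explained at $\varepsilon$ if $H(\gamma,\alpha)\le\sin^2(\varepsilon/4)$. This holds strictly when $\alpha=\gamma<\varepsilon^+/2$.*

To picture this, take a chain of such edges and view its $k$-th node as $g^{-k}q_k$. The incumbent then runs along a great circle, like an elastic band around an equator. The configuration $q_k=h(\phi+k\gamma)$ slides the band to a parallel circle, which is shorter by the factor $\cos\theta$. The band may slide in any direction $\phi$. Choosing compatible directions for many linked bands is NP-hard.

**Theorem 5 (Hardness below the threshold).** *For every $\varepsilon'<\varepsilon^+$ there is $c>0$ such that, for every $\eta\in(0,c)$, it is NP-hard to distinguish*

$$O^*_\varepsilon(\mathcal U_s)\le\eta M\qquad\text{from}\qquad O^*_{\varepsilon'}(\mathcal U_\pi)\ge cM.$$

*This holds even when all edges carry the same measurement.*

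The second case ranges over all configurations, so allowing the algorithm to leave the region does not help.

### 3.4 Does knowing the inliers help?

Theorem 5 uses a small fraction of outliers. A different reduction removes them. For $\varepsilon^+\le\pi/2$, put

$$n=\left\lfloor\frac{2\pi}{\varepsilon^+}\right\rfloor\ge4,\qquad \varepsilon^-=\varepsilon^-(\varepsilon,s)=\varepsilon^+-\frac{\tan^2\theta}{\varepsilon^+}\left(\frac{2\pi}n-\varepsilon^+\right)^2.\tag{4}$$

**Theorem 6 (Hardness without outliers).** *Let $\varepsilon^+\le\pi/2$ and $s'=\pi-2\pi/n>s$. For every $\varepsilon'<\varepsilon^-$ there is $c>0$ such that it is NP-hard to distinguish*

$$O^*_\varepsilon(\mathcal U_s)=0\qquad\text{from}\qquad O^*_{\varepsilon'}(\mathcal U_{s'})\ge cM.$$

*Moreover, $\varepsilon^-=\varepsilon^+$ if $2\pi/\varepsilon^+$ is an integer, and always $\varepsilon^+-\varepsilon^-\le4(\varepsilon^+-\varepsilon)/n^2$.*

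The reduction passes through a problem about directions in the plane. Its variables take complex values, and a *literal* is a variable or its negative. A *clause* is a non-empty set of literals on distinct variables. An assignment makes a clause *one-sided* if $0$ is not in the convex hull of its values.

**Lemma 7 (One-sided clauses).** *For every $\zeta>0$ there are $W$ and $c_0>0$ such that, given a list of clauses of size at most $W$, it is NP-hard to distinguish the following cases.*

*(a) Some assignment of unit complex numbers places the values of each clause within angle $\zeta$ of a direction depending on that clause.*

*(b) Under every complex assignment, at least a fraction $c_0$ of the clauses are not one-sided.*

**From clauses to loops.** Give each literal $b$ a node, so that $b$ and $-b$ are different nodes. The *loop* of a clause $S$ has layers $P_k$ for $k\in\mathbb Z_{2n}$. Here $P_0=S$, $P_n=-S$, and every other layer is a single new node. Join every node of $P_k$ to every node of $P_{k+1}$ with measurement $g=e^{\gamma\mathbf i}$.

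**Lemma 8 (A short loop picks a side).** *Let $0<\gamma\le\pi/n$. Represent a configuration in $\mathcal U_{s'}$ by quaternions with positive real parts, and define $z_b\in\mathbb C$ by $q_b-q_{-b}\in\mathbb C+z_b\mathbf j$. Then $z_{-b}=-z_b$. If every edge in the loop of $S$ has residual below $2\gamma$, then $z$ makes $S$ one-sided.*

**Why the threshold is reached.** In case (a), every loop can slide to the boundary of the region and gain nearly the full factor $\cos\theta$. In case (b), many loops cannot improve all their residuals at once, by any amount. The two cases therefore span essentially the whole loss of Lemma 2.

### 3.5 Larger regions and the unrestricted problem

At $2s+\varepsilon=\pi$ the incumbent stops determining the signs in (2), and the law ends.

**Proposition 9 (End of the secant law).** *If $2s+\varepsilon\ge\pi$ and $\varepsilon\le\varepsilon'<\pi-s$, then $\varepsilon'$ is not attainable unless $\mathrm P=\mathrm{NP}$.*

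A graph of small radius supplies its own region. We say that a graph has *radius at most* $D$ if some node is within $D$ edges of all others, ignoring orientations.

**Corollary 10 (Bounded radius).** *Let $\varepsilon\le\pi/6$ and $(2D+1)\varepsilon<\pi$. Consider graphs of radius at most $D$ on which some configuration explains every edge at $\varepsilon$. Finding a configuration that explains every edge at $\varepsilon'$ takes polynomial time if $\varepsilon'>\varepsilon^+(\varepsilon,D\varepsilon)$, and is NP-hard if $\varepsilon'<\varepsilon^-(\varepsilon,D\varepsilon)$.*

**Corollary 11 (Complete graphs).** *Let $\varepsilon\le\pi/6$, and consider complete graphs with arbitrary measurements.*

*(a) If $\varepsilon'>\varepsilon^+(\varepsilon,\varepsilon)=\varepsilon+\varepsilon^3/8+O(\varepsilon^5)$, one can find $\boldsymbol R$ with $O_{\varepsilon'}(\boldsymbol R)\le3\lceil\kappa\rceil\,O^*_\varepsilon(\mathcal U_\pi)$ in polynomial time, where $\kappa$ is taken at $s=\varepsilon$.*

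*(b) If $\varepsilon'<\varepsilon^-(\varepsilon,\varepsilon/2)=\varepsilon+\varepsilon^3/32+O(\varepsilon^5)$, it is NP-hard to distinguish $O^*_\varepsilon(\mathcal U_\pi)=0$ from $O^*_{\varepsilon'}(\mathcal U_\pi)>0$.*

In particular, minimising the largest residual is NP-hard on complete graphs at arbitrarily low noise.

## 4 The Threshold in Numbers

Table 1 evaluates (1) and (4) at the tolerance $\varepsilon=5^\circ$ used by Anonymous (2026).

| Spread $s$ | Corresponding radius $D$ | NP-hard without outliers below | Attainable above |
|---|---|---|---|
| 2.5° | – | 5.0012° | 5.0012° |
| 5° | 1 | 5.0048° | 5.0048° |
| 10° | 2 | 5.0191° | 5.0191° |
| 30° | 6 | 5.1764° | 5.1764° |
| 60° | 12 | 5.7736° | 5.7737° |

Table 1: **The tolerances $\varepsilon^-$ and $\varepsilon^+$**, rounded to four decimals.

The first two rows give the bounds for complete graphs. The threshold stays below $7^\circ$ for all $s<87.5^\circ$. At $s=87.5^\circ$ it jumps to at least $92.5^\circ$, by Proposition 9. These are worst-case statements and do not predict running times on benchmark data.

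## 5 Conclusion

For maximum-consensus rotation averaging on a region of spread $s$, polynomial time costs a factor $\sec(s/2)$ in chordal tolerance. A convex program achieves any larger factor, and knowing the inliers saves essentially nothing. Two narrow gaps remain. Without outliers, we have not settled the interval $[\varepsilon^-,\varepsilon^+)$ when it is non-empty. On complete graphs, we have located the coefficient of $\varepsilon^3$ only between $1/32$ and $1/8$.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Theorem 5, and hence the lower bound in Theorem 1, uses the preprint OpenAI (2026a). Proposition 9 uses OpenAI (2026b). Theorems 3 and 6 and both corollaries are independent of these preprints.

## A PROOFS

**Results used.** A *game* is a bipartite graph with a finite alphabet $\Lambda$ and a map $\psi_e:\Lambda\to\Lambda$ on each constraint $e=(u,v)$, where $u$ is on the left. A labelling $\sigma$ satisfies $e$ if $\psi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of constraints satisfied by a labelling.

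- **Label Cover** (Arora et al., 1998; Raz, 1998). For every $\nu\in(0,1)$ there is an alphabet for which distinguishing value $1$ from value at most $\nu$ is NP-hard.
- **Unique Games** (OpenAI, 2026a). For every $\nu\in(0,1/2)$ there is an alphabet for which distinguishing value at least $1-\nu$ from value at most $\nu$ is NP-hard, on simple bipartite graphs with all $\psi_e$ bijective.
- **Min-UnCut** (OpenAI, 2026b). On simple graphs, it is NP-hard to approximate within any constant factor the least number of edges left uncut by a bipartition.
- **Influences** (Dinur et al., 2009, Theorem 3.1). Let $T$ be a symmetric Markov operator on $\mathbb Z_m$ whose non-trivial eigenvalues have modulus below $1$, and let $\mu>0$. There are $\beta,\delta>0$ and $k$, independent of $\Lambda$, with the following property. If $f,f':\mathbb Z_m^\Lambda\to[0,1]$ have means at least $\mu$ and $\mathbb E[f\cdot T^{\otimes\Lambda}f']<\beta$, then some $\lambda$ has $I_\lambda^{\le k}(f)\ge\delta$ and $I_\lambda^{\le k}(f')\ge\delta$.

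Here $I_\lambda^{\le k}(f)$ sums the squared moduli of the Fourier coefficients whose support contains $\lambda$ and has size at most $k$. It is convex in $f$. For $[0,1]$-valued $f$ it is at most $1$, and its sum over $\lambda$ is at most $k$.

Multiplication by a unit quaternion is an isometry of $\mathbb R^4$. In all reductions the incumbent is the identity and $\varepsilon'\ge\varepsilon$.

### A.1 Proof of Lemma 2 (cost of normalisation)

*Idea.* Radial projection stretches little when points stay away from the origin.

*Proof.* Every $x\in K$ has $\cos\theta\le|x|\le1$, so $\operatorname{Re}(x/|x|)\ge\cos\theta$. Expanding squares gives

$$|gx-x'|^2=(|x|-|x'|)^2+|x||x'|\left|g\frac x{|x|}-\frac{x'}{|x'|}\right|^2,$$

and $|x||x'|\ge\cos^2\theta$. □

### A.2 Proof of Theorem 3 (certified rounding)

*Idea.* An outlier contributes at most $2s$ to $\Phi$, while a near edge lost in rounding contributes more than $\Delta$.

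*Step 1 (the signs are fixed).* Moving within $\mathcal U_s$ changes a residual by at most $2s$, so far edges are never explained at $\varepsilon$. A near edge has $\angle(g_{ij},1)\le\varepsilon/2+s$. For $q_i,q_j$ in the cap, it follows that

$$\angle(g_{ij}q_i,q_j)\le\varepsilon/2+2s<\pi-\varepsilon/2.\tag{5}$$

By (2), the edge is explained at $\varepsilon$ exactly when $|g_{ij}q_i-q_j|\le\ell(\varepsilon)$.

*Step 2 (the lower bound).* The chord $2\sin(t/2)$ is $1$-Lipschitz in the angle $t$. By (5), an unexplained near edge therefore contributes at most $2s$ to $\Phi(q)$. Evaluating at an optimal configuration gives

$$\min\Phi\le2s\,\big(O^*_\varepsilon(\mathcal U_s)-M_{\rm far}\big).$$

The function $\Phi$ is convex and Lipschitz, and $K$ is a fixed convex body with non-empty interior. The ellipsoid method (Grötschel et al., 1988) finds, in polynomial time, a rational $x\in K^N$ and a number $\Phi_0\in[0,\min\Phi]$ with $\Phi(x)\le\Phi_0+\Delta$. Put $L=\Phi_0/(2s)$.

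*Step 3 (rounding).* Return the rotations represented by the $x_i$. By Lemma 2 they lie in $\mathcal U_s$. A near edge contributing at most $\Delta$ has normalised chord at most $(\ell(\varepsilon)+\Delta)\sec\theta=\ell(\varepsilon')$, so it is explained at $\varepsilon'$. If $b\ge1$ edges contribute more, then $b\Delta<2sL+\Delta$, so $b\le\lceil\kappa L\rceil$. □

### A.3 Proof of Lemma 4 (sliding)

*Idea.* The difference splits into two orthogonal complex components.

*Proof.* We have

$$g\,h(\phi)-h(\phi+\alpha)=\cos\theta\,(e^{\gamma\mathbf i}-1)+\sin\theta\,e^{\phi\mathbf i}(e^{\gamma\mathbf i}-e^{\alpha\mathbf i})\,\mathbf j.$$

Taking squared norms gives the formula. The remaining claims follow from (1) and (2). □

### A.4 Proof of Theorem 5 (hardness below the threshold)

*Idea.* We build a directed graph from a game. A good labelling gives phases that advance by about $\gamma$ along almost every edge, so Lemma 4 applies. Without a good labelling, every configuration has many edges whose endpoints nearly coincide.

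*Step 1 (constants).* Choose $\gamma$ with $\varepsilon'<2\gamma<\varepsilon^+$ and $\tan\gamma$ rational. Every edge will carry $g=e^{\gamma\mathbf i}$. By Lemma 4 and continuity, there are integers $m$ and $2\le a\le m-2$ with

$$H\big(\gamma,\,2\pi(a+\xi)/m\big)\le\sin^2(\varepsilon/4)\quad\text{for }\xi\in\{-1,0,1\}.\tag{6}$$

Partition $\mathrm{SO}(3)$ into finitely many *colours*, say $\chi$, each of diameter below $2\gamma-\varepsilon'$. By the triangle inequality, a monochromatic edge has residual above $\varepsilon'$.

Let $T$ add a uniform element of $\{-1,0,1\}$ in $\mathbb Z_m$. Its non-trivial eigenvalues $(1+2\cos(2\pi t/m))/3$ have modulus below $1$. Take $\beta,\delta,k$ from the influence theorem with $\mu=1/\chi$, and put $c=\beta/8$. Given $\eta$, start from Unique Games with $\nu<\min\{\eta/4,\ \delta^2/(8\chi k)\}$.

*Step 2 (a multigraph).* The nodes are pairs $(u,x)$, with $u$ a left vertex and $x\in\mathbb Z_m^\Lambda$. Draw a uniform constraint $e=(u,v)$, then a uniform constraint $e'=(u',v)$ at the same $v$. Draw $x\in\mathbb Z_m^\Lambda$ and $\xi\in\{-1,0,1\}^\Lambda$ uniformly, set $y=x+a\mathbf 1+\xi$, and output the edge

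$$(u,\,x\circ\psi_e)\longrightarrow(u',\,y\circ\psi_{e'}).$$

Its endpoints differ, because $u=u'$ forces $e=e'$, and $y\ne x$.

Each outcome has probability proportional to $1/\deg v$. List it $\lceil n_0/\deg v\rceil$ times, where $n_0$ is the number of constraints. In the resulting multigraph, edge frequencies are within a factor $2$ of these probabilities.

*Step 3 (a good labelling explains almost every edge).* Suppose $\sigma$ satisfies a fraction at least $1-\nu$ of the constraints. Place $(u,x)$ at $h(2\pi x_{\sigma(u)}/m)$. If $e$ and $e'$ are both satisfied, the phase advances by $2\pi(a+\xi_{\sigma(v)})/m$, so (6) shows that the edge is explained. Both constraints are uniformly distributed. Hence at most a fraction $4\nu\le\eta$ of the edges are unexplained.

*Step 4 (few monochromatic edges give a labelling).* Fix any $\chi$-colouring of the nodes under which the random edge is monochromatic with probability below $\beta/2$. Let $f_{u,t}$ be the indicator of colour $t$ on the nodes $(u,\cdot)$, and put

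$$f_{v,t}(x)=\mathbb E_{e=(u,v)}\,f_{u,t}(x\circ\psi_e).$$

For each $v$, choose a colour $t(v)$ for which this function has mean at least $1/\chi$. For at least half of the $v$, weighted by degree, the conditional probability of a monochromatic edge is below $\beta$. For these $v$,

$$\mathbb E\big[f_{v,t(v)}(x)\,f_{v,t(v)}(x+a\mathbf 1+\xi)\big]<\beta.$$

Apply the influence theorem to $f_{v,t(v)}$ and its translate by $a\mathbf 1$. It gives a label $\lambda_v$ with $I^{\le k}_{\lambda_v}(f_{v,t(v)})\ge\delta$. By convexity, at least a fraction $\delta/2$ of the constraints at $v$ satisfy

$$I^{\le k}_{\psi_e^{-1}(\lambda_v)}(f_{u,t(v)})\ge\delta/2.$$

For each $u$, list the labels with influence at least $\delta/2$ on some $f_{u,t}$. There are at most $2\chi k/\delta$ of them. Label $u$ uniformly from its list and $v$ by $\lambda_v$, using arbitrary labels where these are undefined. The expected satisfied fraction is at least

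$$\frac12\cdot\frac\delta2\cdot\frac{\delta}{2\chi k}>\nu.$$

Thus, if the game has value at most $\nu$, every colouring makes at least a fraction $\beta/4$ of the multigraph's edges monochromatic.

*Step 5 (a simple graph).* Choose a prime $p$ of polynomial size that exceeds both $64/\beta^2$ and the number of edges. Index the edges by distinct elements $\iota\in\mathbb F_p$. Replace every node by a copy of $\mathbb F_p^2$. Replace edge $\iota$ by all pairs $(b_1,b_2)\to(b_1',b_2')$ between the corresponding copies that satisfy

$$b_2+b_2'-b_1b_1'=\iota.$$

The left side is symmetric in the two points and the indices are distinct, so the new graph is simple. Giving each copy the rotation of its original preserves Step 3.

Each replacement is $p$-regular. Two distinct points on one side have one common neighbour if their first coordinates differ, and none otherwise. Its adjacency matrix $A$ therefore satisfies $AA^\top=pI+J-I_p\otimes J_p$, where $J$ and $J_p$ are all-ones matrices. So its second singular value is $\sqrt p$.

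Let $\mu_t,\mu'_t$ be the colour frequencies on the two sides. By the expander mixing bound (Alon & Chung, 1988), the monochromatic fraction is at least

$$\sum_t\big(\mu_t\mu'_t-p^{-1/2}\sqrt{\mu_t\mu'_t}\big)\ge\sum_t\mu_t\mu'_t-p^{-1/2}.$$

The last sum is the probability that the original edge is monochromatic when every node independently takes the colour of a random copy. For a game of value at most $\nu$, its average over edges is at least $\beta/4$ by Step 4. Every configuration then leaves at least a fraction $\beta/8=c$ of the edges unexplained at $\varepsilon'$. □

### A.5 Proof of Theorem 6 (hardness without outliers)

*Idea.* Replace each clause of Lemma 7 by its loop. A loop closes only if the phase advances by about $\pi/n$ per edge, and matching this step to the measurement accounts for the difference between $\varepsilon^-$ and $\varepsilon^+$.

*Step 1 (the size of the gap).* The definition of $n$ gives $0\le2\pi/n-\varepsilon^+<\varepsilon^+/n$, so $\varepsilon^+-\varepsilon^-\le\varepsilon^+\tan^2\theta/n^2$. Since $\theta<\pi/4$, we have $\tan^2\theta\le4(1-\cos\theta)$. Convexity of $\arcsin$ gives $\varepsilon^+\cos\theta\ge\varepsilon$. Together these prove $\varepsilon^+-\varepsilon^-\le4(\varepsilon^+-\varepsilon)/n^2$. The equality case is immediate from (4).

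*Step 2 (the measurement).* Put $\alpha=\pi/n$, $\gamma^+=\varepsilon^+/2\le\pi/4$, and $\omega=\alpha-\gamma^+\in[0,\gamma^+/4)$. Then

$$y_0:=\frac{\varepsilon^+-\varepsilon^-}2=\frac{\omega^2\tan^2\theta}{\gamma^+}<\frac{\gamma^+}{16}.$$

Choose $y\in(y_0,\gamma^+/16)$ so that $\gamma=\gamma^+-y$ has rational tangent and $2\gamma>\varepsilon'$. We have $(\omega+y)\tan\theta\le\sqrt{y\gamma^+}+y\le\frac54\sqrt{y\gamma^+}$, and hence

$$\tan^2\theta\,\sin^2\frac{\alpha-\gamma}2\le\frac{25}{64}\,y\gamma^+.$$

Using $\sin t\ge0.9t$ on $[0,\pi/4]$, we also have

$$\sin^2\frac{\gamma^+}2-\sin^2\frac\gamma2=\sin\frac y2\,\sin\Big(\gamma^+-\frac y2\Big)\ge0.81\cdot\frac{31}{64}\,y\gamma^+>\frac{25}{64}\,y\gamma^+.$$

Thus $H(\gamma,\alpha)<\cos^2\theta\sin^2(\gamma^+/2)=\sin^2(\varepsilon/4)$. Fix $\zeta>0$ such that $H(\gamma,\alpha')\le\sin^2(\varepsilon/4)$ whenever $|\alpha'-\alpha|\le\zeta$.

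*Step 3 (the graph).* Take the clauses of Lemma 7 for this $\zeta$, and build a loop for each entry of the list. Every edge has an endpoint private to its loop, so the graph is simple. Each loop has at most $4W+2n$ edges.

*Step 4 (case (a): every edge is explained).* Place a literal of value $e^{\phi\mathbf i}$ at $h(\phi)$. If clause $S$ lies within $\zeta$ of the direction $\phi_S$, place the new node in its layer $k$ at $h(\phi_S+k\alpha)$. Since $n\alpha=\pi$, every edge advances the phase by an angle within $\zeta$ of $\alpha$. By Lemma 4, all edges are explained at $\varepsilon$.

*Step 5 (case (b): many edges are unexplained).* A configuration in $\mathcal U_{s'}$ defines the assignment $z$ of Lemma 8. At least a fraction $c_0$ of the clauses are not one-sided. Each of their loops contains an edge with residual at least $2\gamma>\varepsilon'$. Take $c=c_0/(4W+2n)$. □

### A.6 Proof of Lemma 7 (one-sided clauses)

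*Idea.* One-sidedness lets us interpolate an assignment to a map from a torus to $\mathbb C\setminus\{0\}$. As in Krokhin et al. (2023), only a bounded number of coordinates have non-zero winding number, and these serve as labels.

*Step 1 (the clauses).* Choose an even $m\ge4$ with $2\pi/m\le\zeta$, and start from Label Cover with $\nu=1/(2m^2)$. For every vertex $v$, on either side, and every $x\in\mathbb Z_m^\Lambda$, create a literal $(v,x)$. Declare $(v,x+\frac m2\mathbf 1)$ to be its negative.

Write $Q(x)=x+\{0,1\}^\Lambda$. For each constraint $e=(u,v)$ and each $x$, list the two clauses

$$\{u\}\times Q(x)\qquad\text{and}\qquad\big(\{v\}\times Q(x)\big)\cup\big(\{u\}\times Q(x\circ\psi_e)\big).$$

Since $m\ge4$, no clause contains opposite literals. Put $W=2^{|\Lambda|+1}$ and $c_0=1/(4m^{|\Lambda|})$.

*Step 2 (a satisfying labelling gives case (a)).* Assign $(v,x)$ the value $\exp(2\pi\mathbf i\,x_{\sigma(v)}/m)$. This respects negation. The values in any clause are two consecutive $m$-th roots of unity.

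*Step 3 (interpolation).* Conversely, suppose an assignment leaves less than a fraction $c_0$ of the clauses not one-sided. Each constraint has $2m^{|\Lambda|}$ clauses. So more than half of the constraints are *intact*, meaning that all their clauses are one-sided.

Extend the values of $(v,\cdot)$ multilinearly on unit cubes to a continuous map $F_v:(\mathbb R/m\mathbb Z)^\Lambda\to\mathbb C$. On each cube, its values are convex combinations of the corner values. If $e=(u,v)$ is intact, then $F_u$ and $F_v$ avoid $0$. By the second family of clauses, so does the straight-line homotopy from $F_v(x)$ to $F_u(x\circ\psi_e)$.

*Step 4 (short, non-empty lists).* Suppose $F_v$ avoids $0$, and let $w_v(\lambda)$ be its winding number around the coordinate circle $\lambda$. Winding number is additive on the fundamental group of the torus. For $J\subseteq\Lambda$, the loop $t\mapsto F_v(t\mathbf 1_J)$, $0\le t\le m$, therefore has winding number $\sum_{\lambda\in J}w_v(\lambda)$.

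Each of its $m$ unit segments stays in a compact convex set avoiding $0$, so it changes the argument by less than $\pi$. Hence $|\sum_{\lambda\in J}w_v(\lambda)|<m/2$. Taking for $J$ the positive coordinates and then the negative ones shows that $w_v$ has fewer than $m$ non-zero entries.

On the diagonal, $F_v((t+m/2)\mathbf 1)=-F_v(t\mathbf 1)$. The two halves of this loop change the argument by the same odd multiple of $\pi$. Its winding number is odd, so $w_v\ne0$.

*Step 5 (the lists agree).* For an intact constraint, the homotopy in Step 3 gives

$$w_v(\lambda')=\sum_{\lambda:\ \psi_e(\lambda)=\lambda'}w_u(\lambda).$$

So some label in the support of $w_u$ maps into the support of $w_v$. Choose labels independently and uniformly from these supports, and arbitrarily where they are undefined. Each intact constraint is satisfied with probability at least $1/m^2$, so the game has value above $\nu$. Games of value at most $\nu$ therefore give case (b). □

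### A.7 Proof of Lemma 8 (a short loop picks a side)

*Idea.* In a rotating frame, the loop follows a great circle but is shorter than one, so it lies in an open hemisphere. The centre of that hemisphere cannot lie in the plane of the circle.

*Step 1 (the rotating frame).* The identity $z_{-b}=-z_b$ is immediate. Put $\alpha=\pi/n$. Every node has $\angle(q_i,1)\le\pi/2-\alpha$, so on an edge of the loop

$$\angle(gq_i,q_j)\le\pi-2\alpha+\gamma\le\pi-\gamma.$$

By (2), a residual below $2\gamma$ then means $\angle(gq_i,q_j)<\gamma$. Since $\angle(g,e^{\alpha\mathbf i})=\alpha-\gamma$, we obtain $\angle(e^{\alpha\mathbf i}q_i,q_j)<\alpha$.

For a node $i$ in layer $k$, put $p_i=e^{-k\alpha\mathbf i}q_i$. This is well defined for $k\in\mathbb Z_{2n}$, and adjacent nodes satisfy $\angle(p_i,p_j)<\alpha$.

*Step 2 (each literal gives a hemisphere).* Let $b\in S$, and let $i$ be a new node of the loop. Then $i$ lies on a path of $n$ edges between $b$ and $-b$, so

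$$\angle(p_b,p_i)+\angle(p_i,p_{-b})<\pi.$$

The cosines of these two angles therefore have positive sum. Since $p_b=q_b$ and $p_{-b}=-q_{-b}$, this says

$$\langle p_i,\ q_b-q_{-b}\rangle>0.\tag{7}$$

*Step 3 (no centre lies in the plane).* Suppose a convex combination of the $z_b$, $b\in S$, vanishes. The same combination $y$ of the vectors $q_b-q_{-b}$ then lies in $\mathbb C$. By (7), $\langle p_i,y\rangle>0$ for every new node $i$, so $y\ne0$.

The points $e^{-k\alpha\mathbf i}$ with $k\ne0,n$ leave gaps of at most $2\alpha$ on the unit circle. One of them is thus within $\alpha$ of $-y/|y|$. The new node $i$ of that layer has $p_i$ within $\pi/2-\alpha$ of this point. Hence $\angle(p_i,-y/|y|)\le\pi/2$ and $\langle p_i,y\rangle\le0$, a contradiction. □

### A.8 Proof of Proposition 9 (end of the secant law)

*Idea.* A half-turn can now be explained in two opposite ways, and this choice encodes a cut.

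*Proof.* Give every edge of a simple graph the measurement $\mathbf i$, a half-turn. Given a bipartition, rotate its two sides by $\pm t$ about the same axis, where $t=\min\{s,\pi/2\}$. Cut edges have residual $\pi-2t\le\varepsilon$.

Conversely, represent a configuration in $\mathcal U_s$ by quaternions with positive real parts. Split the nodes according to whether $\langle q_i,\mathbf i\rangle\ge0$. If both ends of an edge satisfy this, then $\operatorname{Re}(\mathbf iq_i)\le0$, so

$$\langle\mathbf iq_i,q_j\rangle\le|\operatorname{Im}q_j|\le\sin\theta.$$

Exchanging $i$ and $j$ negates this inner product, so its modulus is at most $\sin\theta$. The residual is therefore at least $2\arccos(\sin\theta)=\pi-s$. The same argument with $-\mathbf i$ covers the other side.

So every edge explained at $\varepsilon'$ is cut. An algorithm attaining $\varepsilon'$ would approximate Min-UnCut within a constant factor. □

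### A.9 Proofs of Corollaries 10 and 11 (bounded radius and complete graphs)

*Idea.* Short paths to a hub confine every rotation to a ball. The hub can be placed at the identity, since $R_i\mapsto R_iQ$ preserves all residuals.

*Step 1 (parameters).* In each case $2s+\varepsilon<\pi$ and $\varepsilon\le\pi/6$. Thus $\sin(\varepsilon^+/4)<\sqrt2\,\varepsilon/4<\sin(3\varepsilon/8)$, which gives $\varepsilon^+<3\varepsilon/2\le\pi/4$. Theorem 6 applies with $n\ge8$ and $s'\ge3\pi/4$.

Taylor expansion of (1) gives $\varepsilon^+=\varepsilon+\varepsilon s^2/8+O(\varepsilon s^4+\varepsilon^3s^2)$. Together with the gap bound in Theorem 6, this yields the expansions in Corollary 11.

*Step 2 (bounded radius, algorithm).* Take a spanning tree of depth at most $D$. Put its root at the identity and propagate the measurements along the tree to obtain $\hat{\boldsymbol R}$. A configuration that explains every edge, with its root at the identity, deviates from $\hat{\boldsymbol R}$ by at most $\varepsilon$ per tree edge. Hence $O^*_\varepsilon(\mathcal U_{D\varepsilon})=0$, and Theorem 3 applies.

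*Step 3 (bounded radius, hardness).* Take Theorem 6 with $s=D\varepsilon$. Join a new hub to each node by a separate path of $D$ edges with identity measurements. A solution in $\mathcal U_s$ extends along these paths by geodesic interpolation.

Conversely, suppose all edges are explained at $\varepsilon'$, and place the hub at the identity. Every original node is then within $D\varepsilon'<3\pi/4\le s'$ of the identity. This excludes the second case of Theorem 6.

*Step 4 (complete graphs, algorithm).* We try every node as the hub, as Bansal et al. (2004) do for correlation clustering with two clusters. For each hub, propagate the measurements along its star and apply Theorem 3 with $s=\varepsilon$. Return the best result.

Let $\boldsymbol R^*$ be globally optimal, with $O^*$ unexplained edges. Some node meets at most $2O^*/N$ of them. Take it as the hub and place it at the identity. All but at most $2O^*/N$ nodes of $\boldsymbol R^*$ then lie within $\varepsilon$ of the incumbent. Moving the exceptions to their incumbent rotations loses at most $2O^*$ further edges. So $O^*_\varepsilon(\mathcal U_\varepsilon)\le3O^*$ for this hub.

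*Step 5 (complete graphs, hardness).* Take Theorem 6 with $s=\varepsilon/2$. Add a hub, and give every missing pair the identity measurement. Any two rotations within $\varepsilon/2$ of the identity are within $\varepsilon$ of each other, so a solution in $\mathcal U_s$ also explains all new edges. Conversely, explaining the hub's edges at $\varepsilon'$ confines every node to within $\varepsilon'\le s'$ of the hub. Explaining all edges at $\varepsilon'$ therefore excludes the second case of Theorem 6. □
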